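\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\X}{{\bf X}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\SoS}{SoS}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\diag}{diag}

\title{Certifying deep random ReLU networks:\\
optimal Lipschitz bounds and computational edge-of-chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees of robustness and stability for deep neural networks (DNNs) rest on certified upper bounds for the Lipschitz constant. The standard polynomial-time bound is the semidefinite program LipSDP. Can another efficient algorithm do better on a typical deep network?

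We answer this question for Gaussian ReLU networks of any fixed depth $L$ and proportionally growing widths. The value of LipSDP converges to an explicit constant $\Lambda_L$, and so does the value of the sum-of-squares relaxation, up to polynomially large degree. Under the spiked Wishart conjecture, no polynomial-time algorithm certifies a smaller constant. This remains so near a single input, and after any efficient training that changes the weights by a small relative amount. For equal widths, $\Lambda_L$ exceeds the true Lipschitz constant by a factor $2^{L-o(L)}$. In particular, deep networks contract for weight variance $\sigma^2<2$, whereas the threshold for certifying contraction is $\sigma^2=1/2$.

The upper bound comes from one Gaussian process attached to the whole chain of layers and from the Sudakov--Fernique inequality. For the lower bounds we show that this comparison is asymptotically attained on a subspace of linear dimension, in which a trajectory of the network can be hidden.
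\end{abstract}

\section{Introduction}

\subsection{Lipschitz certificates: what and why?}

A ReLU network with layer widths $n_0,\ldots,n_L$ is a map
\begin{equation}\label{eq:net}
\X=\Phi_L\circ\cdots\circ\Phi_1,\qquad \Phi_k(s)=(W_ks+b_k)_+,
\end{equation}
where $W_k\in\R^{n_k\times n_{k-1}}$, $b_k\in\R^{n_k}$, and the positive part is taken in each coordinate. Its Euclidean Lipschitz constant $\Lip(\X)$ bounds the effect of a perturbation of the input. When $n_0=n_L$, the inequality $\Lip(\X)<1$ also guarantees a globally attracting fixed point.

A \emph{certificate} is an algorithm, possibly randomized, which returns a number at least $\Lip(\X)$ for \emph{every} network $\X$. This is more than an estimate that holds for most networks: the user of a certificate does not need to know how the weights were produced. The simplest example is $\prod_k\|W_k\|$. We recall two better ones.

Let $x_k$ be the difference between the outputs of the $k$-th layer for two inputs. The slopes of ReLU lie in $[0,1]$, so
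\begin{equation}\label{eq:sector}
(x_k)_i\,(W_kx_{k-1}-x_k)_i\ge 0\quad\text{for all }k,i.
\end{equation}
The program \emph{LipSDP} \cite{Faz,Pau} computes the infimum $\SDP(W)$ of those $t>0$ for which there are diagonal matrices $T_k\succeq0$ with
\begin{equation}\label{eq:sdp}
|x_L|^2+2\sum_{k=1}^L(T_kx_k,\,W_kx_{k-1}-x_k)\le t^2|x_0|^2\quad\text{for all vectors }x_0,\ldots,x_L .
\end{equation}

One may also use polynomial optimization, as in \cite{LRC,CLMP}. Take as variables $x_0\in\R^{n_0}$ and activation patterns $p_k\in\R^{n_k}$, subject to $|x_0|^2=1$ and $p_{k,i}^2=p_{k,i}$, and define the polynomials $x_k=\diag(p_k)W_kx_{k-1}$. A \emph{pseudoexpectation of degree $D$} is a linear functional $\pE$ on polynomials of degree at most $D$ which has $\pE1=1$, is nonnegative on squares, and vanishes on multiples of the constraints. The \emph{sum-of-squares bound} is $\SoS_D(W)=\sup_{\pE}(\pE|x_L|^2)^{1/2}$. For $D\ge2L+2$,
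\begin{equation}\label{eq:order}
\Lip(\X)\le\SoS_D(W)\le\SDP(W).
\end{equation}
The first inequality holds because evaluation at a feasible point is a pseudoexpectation. For the second, the difference of the two sides of \eqref{eq:sdp} is a sum of squares, and the polynomial in \eqref{eq:sector} equals $(p_{k,i}-p_{k,i}^2)(W_kx_{k-1})_i^2$.

LipSDP is regarded as the least conservative of the available polynomial-time bounds \cite{SH}. For one hidden layer and scalar output, Wang, Prakriya and Jha \cite{WPJ} explained this: LipSDP approximates the maximum over activation patterns within a factor $\sqrt{\pi/2}$, which matches known hardness results. Their analysis does not extend to more layers. Salman et al.\ \cite{Sal} observed a barrier to the accuracy of layerwise convex verifiers and raised the problem of bypassing it. These works lead to the following question.

\begin{quote}
\emph{What is the best Lipschitz bound that can be certified in polynomial time for a typical deep network? Is it better than LipSDP, and must its error grow exponentially with the depth?}
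\end{quote}

Known hardness results \cite{VS,JD,Sol} concern specially constructed networks, possibly perturbed by noise. The true Lipschitz constant of random networks was studied in \cite{Geu,Dir}, but those estimates are not certificates. Here we answer the question for Gaussian networks.

Our starting point is an idea of Berlyand, Sarapin, Shmalo, Slavin and Sodin \cite{BSSSS}. To bound the output of a random autoencoder, they write its norm as a product of layer gains and pass to a sum by the AM--GM inequality. They then drop the dependence between the layers and apply the Sudakov--Fernique inequality to the resulting Gaussian process. If one also drops the positivity of the neurons, the supremum of this process becomes an eigenvalue, and hence gives a certificate. We show that, with the right weights in the AM--GM inequality, this certificate is optimal.

\subsection{Notation and main results}

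We fix $L\ge1$, $\sigma>0$, $\tilde\sigma\ge0$ and $c_0,\ldots,c_L>0$, and put $n_k=\lfloor c_kN\rfloor$. In the \emph{Gaussian network} all entries are independent; those of $W_k$ have law $N(0,\sigma^2/n_{k-1})$ and those of $b_k$ have law $N(0,\tilde\sigma^2)$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Let $q_k=\sqrt{c_k/c_{k-1}}$, $\psi_0=\pi/2$, $\psi_L=0$, and define
\begin{equation}\label{eq:Lambda}
\Lambda_L=\max_{\psi_1,\ldots,\psi_{L-1}\in[0,\pi/2]}\ \prod_{k=1}^L\sigma\,(\sin\psi_{k-1}+q_k\cos\psi_k).
\end{equation}
The first theorem needs no complexity assumption.

\begin{theorem}\label{thm:relax}
There is an absolute constant $\delta_0>0$ such that, for the Gaussian network and any degrees $2L+2\le D\le N^{\delta_0}$,
\begin{equation}
\SDP(W)\to\Lambda_L\quad\text{and}\quad\SoS_D(W)\to\Lambda_L\quad\text{in probability.}
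\end{equation}
The same limit is attained by a certificate that computes one eigenvalue of a symmetric matrix of size $n_0+\cdots+n_L$.
\end{theorem}

A lower bound against all efficient algorithms requires a hardness assumption. For $\rho\in(0,1)$, let $\chi\in\{0,1\}^M$ have independent Bernoulli$(\rho)$ entries, and put $\xi_i=(\chi_i-\rho)/\sqrt{\rho(1-\rho)M}$. In the \emph{spiked Wishart problem} one observes $m=\lfloor M/\gamma\rfloor$ independent vectors in $\R^M$. Their law is $N(0,I)$ in the \emph{null} case and $N(0,I+\beta\xi\xi^T)$, given $\xi$, in the \emph{spiked} case. If $\beta|\xi|^2\le-1$, the spiked vectors are set to zero.

\medskip
\noindent\textbf{Hypothesis W.} \emph{For all fixed $\gamma>1$, $\beta\in(-1,0)$ and $\rho\in(0,1)$, no randomized polynomial-time test distinguishes the two cases with error probability tending to zero as $M\to\infty$.}
\medskip

This is a special case of a conjecture of Bandeira, Kunisky and Wein \cite[Conjecture~10]{BKW2}, who proved its analogue for polynomial tests of degree $o(M/\log M)$ in \cite{BKW1}. As in their reductions, algorithms may use real arithmetic, Gaussian samples and spectral decompositions.

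The lower bound applies even to the local quantity
\begin{equation}
\Lip_r(\X,s_0)=\sup_{|s-s_0|=r\sqrt N}\frac{|\X(s)-\X(s_0)|}{|s-s_0|}\ \le\ \Lip(\X).
\end{equation}

\begin{theorem}\label{thm:hard}
Assume Hypothesis W and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] No polynomial-time certificate is w.h.p.\ at most $\Lambda_L-\varepsilon$ on the Gaussian network.
\item[(ii)] For all $r,K>0$ there is $\delta>0$ with the following property. Suppose that a randomized polynomial-time training algorithm maps the Gaussian weights to updates $\Delta_k$, biases $b_k$ and an input $s_0$, such that w.h.p.
\begin{equation}\label{eq:train}
\|\Delta_k\|\le K,\qquad\|\Delta_k\|_F\le\delta\sqrt N,\qquad|b_k|\le K\sqrt N,\qquad|s_0|\le K\sqrt N .
\end{equation}
Let $\X$ have weights $W_k+\Delta_k$ and biases $b_k$. Then no polynomial-time algorithm that always returns an upper bound on $\Lip_r$ returns at most $\Lambda_L-\varepsilon$ on $(\X,s_0)$ w.h.p.
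\end{enumerate}
\end{theorem}

Together, the two theorems say that LipSDP is asymptotically optimal among polynomial-time certificates, including the constant, at every depth and for all width ratios. Part (ii) covers, for example, all updates of bounded operator norm and rank $o(N)$. The order $\sqrt N$ of its Frobenius bound cannot be increased, since halving the weights is an update of this order and divides $\SDP(W)$ by $2^L$.

For equal widths we can compare $\Lambda_L$ with the truth.

\begin{corollary}\label{cor:gap}
Let $c_0=\cdots=c_L=1$ and $L\ge2$. Then
\begin{equation}\label{eq:Lameq}
1.45\,(\sqrt2\sigma)^L\le\Lambda_L\le1.52\,(\sqrt2\sigma)^L,
\end{equation}
whereas w.h.p., with an absolute constant $C_0$,
\begin{equation}\label{eq:true}
(1-o(1))\,(\sigma/\sqrt2)^L\le\Lip(\X)\le e^{C_0\sqrt{L\log L}}\,(\sigma/\sqrt2)^L .
\end{equation}
Thus LipSDP and sum-of-squares overestimate $\Lip(\X)$ by a factor $2^{L+O(\sqrt{L\log L})}$. Under Hypothesis W, no polynomial-time certificate achieves a smaller factor.
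\end{corollary}

In the language of \cite{BSSSS}, one may call the value $\sigma^2_{L,\mathrm{cert}}$ at which $\Lambda_L=1$ the \emph{computational edge-of-chaos}. By \eqref{eq:Lameq},
\begin{equation}
\lim_{L\to\infty}\sigma^2_{L,\mathrm{cert}}=\tfrac12 .
\end{equation}
The product of norms certifies contraction for $\sigma^2<1/4$, and by \eqref{eq:true} deep networks do contract for $\sigma^2<2$. In the range $1/2<\sigma^2<2$ contraction therefore holds but, under Hypothesis W, cannot be certified efficiently.

The same exponential loss occurs for a scalar output, such as the margin of a classifier. In this case we determine the optimal bound only up to a factor $2\pi$.

\begin{corollary}\label{cor:scalar}
Let $f=(a,\X)$, where $\X$ is the Gaussian network and $a\sim N(0,I/n_L)$ is independent of it. For every $\varepsilon>0$, the bound $\Lip(f)\le\Lambda_L+\varepsilon$ can be certified w.h.p.\ in polynomial time. Under Hypothesis W, the bound $\Lip(f)\le\Lambda_L/(2\pi)-\varepsilon$ cannot.
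\end{corollary}

\begin{remark}
The closest earlier lower bounds concern a single quadratic form. Bandeira, Kunisky and Wein \cite{BKW1,BKW2} rotate the top eigenspace of a GOE matrix onto the kernel of a Wishart sample, and use the centered Bernoulli spike to hide a nonnegative vector. We borrow both devices. The transfer of sum-of-squares lower bounds from random subspaces follows \cite{MRX,GJJPR}. Hidden directions have also been used to plant backdoors in networks \cite{GKVZ,Cho,BRV}; to our knowledge, those works do not determine what can be certified. The main new ingredient here is Proposition~\ref{pro:plant}. It joins all the layers, so that a single hidden vector passes through every nonlinearity with exactly the gain allowed by the Gaussian comparison.
\end{remark}

Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds in Theorem~\ref{thm:relax}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. The two corollaries are proved in Appendices A and B.

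\section{Proof of Theorem~\ref{thm:relax}, upper bound}\label{sec:upper}

\subsection{Auxiliary tools}

A \emph{standard Gaussian} matrix has independent $N(0,1)$ entries. We use the following classical facts \cite{Gor,Ver}.

\begin{theorem}[Sudakov--Fernique inequality]\label{thm:SF}
If two centered, almost surely bounded Gaussian processes satisfy $\E(P_z-P_{z'})^2\le\E(Q_z-Q_{z'})^2$ for all $z,z'$, then $\E\sup_zP_z\le\E\sup_zQ_z$.
\end{theorem}

\begin{theorem}[Gaussian matrices]\label{thm:G}
Let $G$ be a standard Gaussian $n\times d$ matrix and let $t\ge0$.
\begin{enumerate}
\item[(i)] If $F$ is $\ell$-Lipschitz for $\|\cdot\|_F$, then $\PP\{F(G)\ge\E F(G)+t\}\le e^{-t^2/(2\ell^2)}$.
\item[(ii)] With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie between $\sqrt n-\sqrt d-t$ and $\sqrt n+\sqrt d+t$.
\item[(iii)] For a fixed matrix $H$, $\E\|HG\|\le\|H\|_F+\sqrt d\,\|H\|$.
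\end{enumerate}
\end{theorem}

A \emph{frame} is a matrix with orthonormal columns. For $F$ of full column rank, $\pol(F)=F(F^TF)^{-1/2}$ is a frame, and $\|F-\pol(F)\|$ is the largest distance of a singular value of $F$ from $1$. For standard Gaussian $G$ with $n\ge d$, the frame $\pol(G)$ is uniformly distributed and independent of $G^TG$.

For the rest of the paper, fix a maximizer $\psi$ in \eqref{eq:Lambda} and put
\begin{equation}
\theta_k=\sigma(\sin\psi_{k-1}+q_k\cos\psi_k)>0,\qquad\tau_k=\sigma q_k\sin\psi_k\ge0,\qquad\Theta_k=\theta_1\cdots\theta_k .
\end{equation}
Thus $\Theta_0=1$ and $\Theta_L=\Lambda_L$. Also let $\mu_k=\sigma q_k/\theta_k$ and $\mu'_{k-1}=\sigma/\theta_k$ for $1\le k\le L$, and $\mu_0=\mu_L'=0$.

For $1\le k<L$, the logarithmic derivative of the product in \eqref{eq:Lambda} with respect to $\psi_k$ is $\mu'_k\cos\psi_k-\mu_k\sin\psi_k$. It would be positive if $\psi_k=0$ and negative if $\psi_k=\pi/2$. So the maximizer is interior and the derivative vanishes. Together with the values of $\psi_0,\psi_L$, this gives numbers $\omega_k>0$ such that
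\begin{equation}\label{eq:opt}
(\mu_k,\mu_k')=\omega_k(\cos\psi_k,\sin\psi_k),\qquad0\le k\le L .
\end{equation}

\subsection{Outline of the proof}

The argument has three steps.
\begin{itemize}
\item \textbf{Step 1:} Show that $\SDP(W)\le\kappa^L\Lambda_L$, where $\kappa$ is both an eigenvalue and the supremum of a Gaussian process $P_z$.
\item \textbf{Step 2:} Compare $P_z$ with a process $Q_z$ built from Gaussian vectors.
\item \textbf{Step 3:} Use \eqref{eq:opt} to obtain $\kappa\le1+o(1)$ w.h.p.
\end{itemize}

\subsection{Step 1: A certificate from a Gaussian process}

For $z=(z_0,\ldots,z_L)$ with $z_k\in\R^{n_k}$, define
\begin{equation}
P_z=\sum_{k=1}^L\frac{(W_kz_{k-1},z_k)}{\theta_k},\qquad
|z|_*^2=\frac12\sum_{k=1}^L\bigl(|z_{k-1}|^2+|z_k|^2\bigr),\qquad
\kappa=\max_{|z|_*=1}P_z .
\end{equation}
After a diagonal rescaling, $\kappa$ is the largest eigenvalue of a symmetric block tridiagonal matrix.

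The argument of \cite{BSSSS}, applied to differences, explains this choice. If the vectors $x_k$ in \eqref{eq:sector} are nonzero and $z_k=x_k/|x_k|$, then $|z|_*^2=L$ and
\begin{equation}
\frac{|x_L|}{|x_0|}=\prod_{k=1}^L\frac{|x_k|}{|x_{k-1}|}\le\prod_{k=1}^L(W_kz_{k-1},z_k)\le\Lambda_L\Bigl(\frac{P_z}{L}\Bigr)^L\le\kappa^L\Lambda_L .
\end{equation}

The same number is feasible for LipSDP. We may assume $\kappa>0$, since otherwise $W=0$. Given arbitrary vectors $x_k$, put $t_k=\kappa^k\Theta_k$ and $z_k=x_k/t_k$. Since $\theta_kt_{k-1}=t_k/\kappa$, the inequality $P_z\le\kappa|z|_*^2$ reads
\begin{equation}
2\sum_{k=1}^L\frac{(W_kx_{k-1},x_k)}{t_k^2}\le|x_0|^2+2\sum_{k=1}^L\frac{|x_k|^2}{t_k^2}-\frac{|x_L|^2}{t_L^2}.
\end{equation}
This is \eqref{eq:sdp} with $t=t_L$ and $T_k=(t_L/t_k)^2I$. Hence $\SDP(W)\le\kappa^L\Lambda_L$ for all weights.

\subsection{Step 2: The comparison process}

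Let $g_k,g_k'\in\R^{n_k}$ be independent standard Gaussian vectors, and set
\begin{equation}
Q_z=\sum_{k=1}^L\frac{\sigma}{\theta_k\sqrt{n_{k-1}}}\Bigl(|z_{k-1}|\,(g_k,z_k)+|z_k|\,(g'_{k-1},z_{k-1})\Bigr).
\end{equation}
For vectors $x,x'$ and $y,y'$, expanding the squares gives
\begin{multline}
\bigl||x|y-|x'|y'\bigr|^2+\bigl||y|x-|y'|x'\bigr|^2-\|yx^T-y'x'^T\|_F^2\\
=\bigl(|x||y|-|x'||y'|\bigr)^2+2\bigl(|x||x'|-(x,x')\bigr)\bigl(|y||y'|-(y,y')\bigr)\ge0 .
\end{multline}
Apply this with $(x,y)=(z_{k-1},z_k)$ and $(x',y')=(z'_{k-1},z'_k)$, multiply by $\sigma^2/(\theta_k^2n_{k-1})$, and sum over $k$. The result is $\E(P_z-P_{z'})^2\le\E(Q_z-Q_{z'})^2$.

\subsection{Step 3: The expected supremum and concentration}

Write $\nu_k=|z_k|$ and $\nu_{-1}=\nu_{L+1}=0$. Collecting the inner products with $z_k$, we have
\begin{equation}
Q_z=\sum_{k=0}^L\frac{1}{\sqrt{n_k}}\bigl(z_k,\ (1+o(1))\mu_k\nu_{k-1}g_k+\mu_k'\nu_{k+1}g_k'\bigr),
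\end{equation}
where $o(1)$ is deterministic. Let $\zeta=(1+o(1))\max_k\|[g_k,g_k']\|/\sqrt{n_k}$. Then $\E\zeta\to1$ by Theorem~\ref{thm:G}(ii). Using \eqref{eq:opt} and $xy\le(x^2+y^2)/2$, we obtain
\begin{align}
Q_z&\le\zeta\sum_{k=0}^L\omega_k\nu_k\sqrt{\nu_{k-1}^2\cos^2\psi_k+\nu_{k+1}^2\sin^2\psi_k}\notag\\
&\le\frac\zeta2\sum_{k=0}^L\omega_k\Bigl((\nu_{k-1}^2+\nu_k^2)\cos^2\psi_k+(\nu_k^2+\nu_{k+1}^2)\sin^2\psi_k\Bigr)\notag\\
&=\frac\zeta2\sum_{k=1}^L\bigl(\mu_k\cos\psi_k+\mu'_{k-1}\sin\psi_{k-1}\bigr)(\nu_{k-1}^2+\nu_k^2)=\zeta\,|z|_*^2 .
\end{align}
The last equality holds because $\mu_k\cos\psi_k+\mu'_{k-1}\sin\psi_{k-1}=1$, by the definition of $\theta_k$.

Theorem~\ref{thm:SF} now gives $\E\kappa\le1+o(1)$. As a function of the standardized weights, $\kappa$ is $O(N^{-1/2})$-Lipschitz. By Theorem~\ref{thm:G}(i), w.h.p.
\begin{equation}\label{eq:upper}
\SDP(W)\le\kappa^L\Lambda_L\le\Lambda_L+o(1).
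\end{equation}

\section{Proof of Theorem~\ref{thm:relax}, lower bound}\label{sec:lower}

In this section $C$ denotes constants that depend only on $L$, $\sigma$ and the $c_k$.

Let $A$ be an $M\times d$ matrix with $M\ge2\sum_kn_k$. We cut it into consecutive blocks of rows $A_0,B_0,\ldots,A_L,B_L$, where $A_k$ and $B_k$ have $n_k$ rows, and ignore any remaining rows. Put $\hat A_k=A_k/\sqrt{n_k}$ and $\hat B_k=B_k/\sqrt{n_k}$. We call $A$ \emph{$\eta$-regular} if all $2d$ singular values of each $[\hat A_k,\hat B_k]$ lie in $[1-\eta,1+\eta]$.

The lower bound rests on two statements. The first is also the basis of Section~\ref{sec:hard}.

\begin{proposition}[Gaussian weights with prescribed subspaces]\label{pro:plant}
For every $\eta\in(0,1/4)$ there is $\alpha_0>0$ such that the following holds for $\alpha\in(0,\alpha_0]$ and $d=\lfloor\alpha N\rfloor$. A randomized polynomial-time algorithm maps $A$ to weights $W_1,\ldots,W_L$ so that:
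\begin{enumerate}
\item[(i)] if $A$ is standard Gaussian, then $W$ has exactly the law of the Gaussian weights;
\item[(ii)] on an event of probability $1-o(1)$ that depends only on the internal randomness of the algorithm, $\|W_k\|\le C$ and, whenever $A$ is $\eta$-regular,
\begin{equation}\label{eq:plant}
\bigl\|W_k\hat A_{k-1}-\theta_k\hat A_k+\tau_k\hat B_k\bigr\|\le C\eta,\qquad1\le k\le L .
\end{equation}
\end{enumerate}
\end{proposition}

The second is the Gaussian case of \cite[Theorem~1.4]{GJJPR}.

\begin{theorem}[Ghosh, Jeronimo, Jones, Potechin, Rajendran]\label{thm:PAP}
There is $\delta_1>0$ such that, for a standard Gaussian $M\times d$ matrix $G$ with $M\le d^{5/4}$, with probability tending to one as $d\to\infty$ there is a pseudoexpectation of degree $d^{\delta_1}$ in $w\in\R^d$ for the constraints $w_j^2=1/d$ and $(Gw)_i^2=1$, for all $i,j$.
\end{theorem}

We use \eqref{eq:plant} as follows. If the activation keeps $\hat A_kw$ and removes $\hat B_kw$ in every layer, then the network amplifies $\hat A_0w$ by about $\theta_1\cdots\theta_L=\Lambda_L$.

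\subsection{Proof of Proposition~\ref{pro:plant}}

\subsubsection{Outline of the proof}

The algorithm first draws standard Gaussian $n_k\times n_{k-1}$ matrices $G_k$ and sets $W_k^\circ=\sigma G_k/\sqrt{n_{k-1}}$.
\begin{itemize}
\item \textbf{Step 1:} Explore the matrices $G_k$ forward and backward, in the proportions given by the angles $\psi_k$.
\item \textbf{Step 2:} Average the resulting frames over time to obtain \eqref{eq:plant} for $W^\circ$ and some frames $[U_k,V_k]$.
\item \textbf{Step 3:} Rotate each layer so that these frames move to the position prescribed by $A$.
\end{itemize}

\subsubsection{Step 1: Exploration of the weights}

We use a block Lanczos iteration and analyze it by Gaussian conditioning, as in \cite{Bol}. Let $T=\lceil\eta^{-2}\rceil$, and take $\alpha_0$ so small that $4(T+1)d\le\min_kn_k$.

Start with deterministic $n_k\times d$ frames $E_{k,0}$. Given mutually orthogonal frames $E_{k,0},\ldots,E_{k,t}$, let $\Pi_{k,t}$ be the projector onto the orthogonal complement of their columns. Put $\Pi_{k,-1}=I$. For $t=0,\ldots,T$ define
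\begin{align}
\Gamma_{k,t}&=\Pi_{k,t}G_kE_{k-1,t}+(I-\Pi_{k,t})Z_{k,t},\notag\\
\Gamma'_{k,t}&=\Pi_{k,t}G_{k+1}^TE_{k+1,t}+(I-\Pi_{k,t})Z'_{k,t},\\
E_{k,t+1}&=\pol\bigl(\Pi_{k,t}(\cos\psi_k\,\Gamma_{k,t}+\sin\psi_k\,\Gamma'_{k,t})\bigr).\notag
\end{align}
Here $Z_{k,t},Z'_{k,t}$ are fresh standard Gaussian $n_k\times d$ matrices. At the ends of the chain we set $\Gamma_{0,t}=Z_{0,t}$ and $\Gamma'_{L,t}=Z'_{L,t}$.

We claim that the matrices $\Gamma_{k,t}$, $\Gamma'_{k,t}$ and $\Xi_{k,t}=E_{k,t}^TG_kE_{k-1,t}$ are all independent and standard Gaussian. Let $\mathcal F_t$ be generated by those with time index less than $t$. It determines $E_{k,j}$ for $j\le t$. Suppose that, given $\mathcal F_t$, the operators $\Pi_{k,t-1}G_k\Pi_{k-1,t-1}$ are independent and standard Gaussian between the ranges of their projectors. This is true for $t=0$.

Since $\Pi_{k,t-1}=\Pi_{k,t}+E_{k,t}E_{k,t}^T$, each such operator splits into four conditionally independent standard Gaussian blocks:
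\begin{equation}
\Xi_{k,t},\qquad\Pi_{k,t}G_kE_{k-1,t},\qquad E_{k,t}^TG_k\Pi_{k-1,t},\qquad\Pi_{k,t}G_k\Pi_{k-1,t}.
\end{equation}
The fresh matrices complete the second block and the transpose of the third to the standard Gaussian matrices $\Gamma_{k,t}$ and $\Gamma'_{k-1,t}$. The fourth block gives the induction hypothesis at time $t+1$. This proves the claim.

\subsubsection{Step 2: Averaging over time}

Write $F\approx F'$ if w.h.p.\ $\|F-F'\|\le C_T\sqrt\alpha$, where $C_T$ may also depend on $T$. Let $\hat\Gamma_{k,t}=\Gamma_{k,t}/\sqrt{n_k}$, and define $\hat\Gamma'_{k,t}$ likewise. By Step 1 and Theorem~\ref{thm:G}(ii), for each $k$ the matrix
\begin{equation}\label{eq:gram}
[E_{k,0},\hat\Gamma_{k,0},\hat\Gamma'_{k,0},\ldots,\hat\Gamma_{k,T},\hat\Gamma'_{k,T}]
\end{equation}
has Gram matrix $\approx I$. By induction on $t$,
\begin{equation}\label{eq:E}
\Pi_{k,t}\hat\Gamma_{k,t}\approx\hat\Gamma_{k,t},\qquad
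\Pi_{k,t}\hat\Gamma'_{k,t}\approx\hat\Gamma'_{k,t},\qquad
E_{k,t+1}\approx\cos\psi_k\,\hat\Gamma_{k,t}+\sin\psi_k\,\hat\Gamma'_{k,t}.
\end{equation}
Indeed, the third relation at earlier times gives $E_{k,j}^T[\hat\Gamma_{k,t},\hat\Gamma'_{k,t}]\approx0$ for $j\le t$, which proves the first two. The third then follows because $F^TF\approx I$ implies $\pol(F)\approx F$.

For $j<t$ we have $E_{k-1,t}=\Pi_{k-1,j}E_{k-1,t}$, so $E_{k,j}^TG_kE_{k-1,t}=(\Gamma'_{k-1,j})^TE_{k-1,t}$. Therefore
\begin{equation}\label{eq:decomp}
G_kE_{k-1,t}=\Pi_{k,t}\Gamma_{k,t}+E_{k,t}\Xi_{k,t}+\sum_{j<t}E_{k,j}(\Gamma'_{k-1,j})^TE_{k-1,t}.
\end{equation}
Divide by $\sqrt{n_{k-1}}$. The first term is $\approx q_k\hat\Gamma_{k,t}$ and the second is $\approx0$. By \eqref{eq:gram} and \eqref{eq:E}, the summand with $j=t-1$ is $\approx\sin\psi_{k-1}E_{k,t-1}$, and the other summands are $\approx0$.

Define $E'_{k,t+1}=-\sin\psi_k\,\hat\Gamma_{k,t}+\cos\psi_k\,\hat\Gamma'_{k,t}$. Then $\hat\Gamma_{k,t}\approx\cos\psi_k\,E_{k,t+1}-\sin\psi_k\,E'_{k,t+1}$, so for $1\le t\le T$ equation \eqref{eq:decomp} becomes
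\begin{equation}\label{eq:three}
W_k^\circ E_{k-1,t}\approx\sigma q_k\cos\psi_k\,E_{k,t+1}+\sigma\sin\psi_{k-1}\,E_{k,t-1}-\tau_kE'_{k,t+1}.
\end{equation}
The matrix $T^{-1/2}\bigl[\sum_{t=1}^TE_{k,t},\ \sum_{t=1}^TE'_{k,t+1}\bigr]$ has Gram matrix $\approx I$, again by \eqref{eq:gram} and \eqref{eq:E}. Let $[U_k,V_k]$ be its polar factor.

Sum \eqref{eq:three} over $t$ and divide by $\sqrt T$. Shifting the time index by one changes $T^{-1/2}\sum_tE_{k,t}$ by at most $2/\sqrt T\le2\eta$. If $\alpha_0$ is small enough, we conclude that w.h.p.
\begin{equation}\label{eq:UV}
\|W_k^\circ U_{k-1}-\theta_kU_k+\tau_kV_k\|\le C\eta+C_T\sqrt\alpha\le C\eta,\qquad\|W_k^\circ\|\le C .
\end{equation}

\subsubsection{Step 3: Rotation of the layers}

The matrix $A$ has not been used so far. Independently for each $k$, choose $O_k$ uniformly among the orthogonal matrices satisfying $O_k[U_k,V_k]=\pol([A_k,B_k])$. If $[A_k,B_k]$ is rank deficient, take $O_k=I$. The algorithm returns
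\begin{equation}
W_k=O_kW_k^\circ O_{k-1}^T .
\end{equation}

If $A$ is standard Gaussian, the frames $\pol([A_k,B_k])$ are independent and uniform. Given everything constructed in Steps 1 and 2, the $O_k$ are then independent Haar matrices. In particular they are independent of $W^\circ$, and (i) follows from the rotation invariance of $W^\circ$.

If $A$ is $\eta$-regular, then $O_k[U_k,V_k]$ is within $\eta$ of $[\hat A_k,\hat B_k]$. Multiplying the matrix in \eqref{eq:UV} by $O_k$ gives (ii). \hfill$\square$

\subsection{Construction of the pseudoexpectation}

Fix $\eta$. Let $A$ be standard Gaussian with $M=2\sum_kn_k$ and $d=\lfloor\alpha N\rfloor$, where $\alpha\le\alpha_0$ is so small that $A$ is $\eta$-regular w.h.p. Let $W$ be the Gaussian weights given by Proposition~\ref{pro:plant}.

The blocks $(A_k\pm B_k)/\sqrt2$ also form a standard Gaussian matrix. By Theorem~\ref{thm:PAP}, w.h.p.\ there is a pseudoexpectation $\pE$ in $w$ under which $|w|^2=1$ and all coordinates of $y_k^\pm=(A_k\pm B_k)w/\sqrt2$ have square one. Put
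\begin{equation}
x_0=\pol(A_0)w,\qquad p_{k,i}=\frac{1+y^+_{k,i}y^-_{k,i}}2,\qquad
u_k=\hat A_kw=\frac{y_k^++y_k^-}{\sqrt{2n_k}},\qquad v_k=\hat B_kw=\frac{y_k^+-y_k^-}{\sqrt{2n_k}} .
\end{equation}
Modulo the constraints on $w$,
\begin{equation}\label{eq:mask}
|x_0|^2=1,\qquad p_{k,i}^2=p_{k,i},\qquad\diag(p_k)u_k=u_k,\qquad\diag(p_k)v_k=0 .
\end{equation}
The substitution at most doubles degrees. So $\pE$ induces a pseudoexpectation in $(x_0,p)$ of degree at least $N^{\delta_0}$, where $\delta_0=\delta_1/2$.

On vector polynomials in $w$ of degree at most $2L+1$, consider the seminorm $[y]=(\pE|y|^2)^{1/2}$. It satisfies $[Hy]\le\|H\|[y]$ for constant matrices $H$, because $\|H\|^2|y|^2-|Hy|^2$ is a sum of squares. It also satisfies $[\diag(p_k)y]\le[y]$, because $1-p_{k,i}^2=(1-p_{k,i})^2$ modulo the constraints. By \eqref{eq:mask}, and again modulo the constraints,
\begin{equation}
x_k-\Theta_ku_k=\diag(p_k)\Bigl(W_k(x_{k-1}-\Theta_{k-1}u_{k-1})+\Theta_{k-1}(W_ku_{k-1}-\theta_ku_k+\tau_kv_k)\Bigr).
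\end{equation}
Regularity gives $[x_0-u_0]\le\eta$ and $[u_L]\ge1-\eta$. By \eqref{eq:plant} and induction, $[x_L-\Lambda_Lu_L]\le C\eta$. Hence w.h.p.
\begin{equation}
\SoS_D(W)\ge[x_L]\ge\Lambda_L-C\eta .
\end{equation}
Since $\eta$ is arbitrary, this bound, \eqref{eq:order} and \eqref{eq:upper} prove Theorem~\ref{thm:relax}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

\subsection{Outline of the proof}

Part (i) follows from part (ii) by taking $\Delta_k=0$, $s_0=0$, Gaussian biases and a large $K$. To prove (ii), suppose that the training algorithm and the bounding algorithm exist for the $\delta$ chosen below. We turn them into a test that contradicts Hypothesis W.
\begin{itemize}
\item \textbf{Step 1:} Build a network from the Wishart sample and define the test.
\item \textbf{Step 2:} Show that in the null case the initial weights are Gaussian and the test answers correctly.
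\item \textbf{Step 3:} Show that in the spiked case the weights carry a chain of sparse nonnegative vectors.
\item \textbf{Step 4:} Follow this chain through the trained network.
\end{itemize}
From now on $C$ may also depend on $r$ and $K$. It does not depend on $\eta$ or on the parameters chosen after $\eta$.

\subsection{Step 1: The test}

Fix $\eta\in(0,1/4)$, to be taken small in terms of $\varepsilon$, and let $\bar c=2\sum_kc_k$. Given $M$, put $N=\lfloor M/\bar c\rfloor$. A subscript $S$ denotes restriction to the rows in $S$.

Choose $\alpha\le\min\{\alpha_0,\bar c\}$ so small that, for $d=\lfloor\alpha N\rfloor$, a standard Gaussian $M\times d$ matrix is w.h.p.\ $\eta$-regular and satisfies
\begin{equation}\label{eq:spread}
\bigl\|[\hat A_k,\hat B_k]_S\bigr\|\le\eta\quad\text{for all $k$ and all sets $S$ of $d$ rows.}
\end{equation}
This is possible by Theorem~\ref{thm:G}(ii) with $t=2\sqrt{d\log(en_k/d)}$ and a union bound over at most $(en_k/d)^d$ sets. Define the remaining parameters by
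\begin{equation}\label{eq:par}
\delta=\eta\sqrt\alpha,\qquad\rho=\eta^2\alpha,\qquad\bar c\,(1-1/\gamma)=\eta^2\alpha,\qquad\sqrt{1+\beta}=\eta(\sqrt\gamma-1).
\end{equation}
Then $\gamma>1$ and $\beta\in(-1,0)$. Moreover, $d_0=M-m$ satisfies $d_0/d\to\eta^2$.

Let $Y$ be the $m\times M$ matrix whose rows are the observed vectors. If its rank is less than $m$, the test answers ``spiked''. Otherwise it draws a uniform $M\times d_0$ frame $Z$ spanning $\ker Y$, standard Gaussian matrices $G$ and $G'$ of sizes $M\times d_0$ and $M\times(d-d_0)$, and a Haar orthogonal $d\times d$ matrix $O$. It sets
\begin{equation}
A=\bigl[Z(G^TG)^{1/2},\ G'\bigr]O^T .
\end{equation}
Let $\Omega$ consist of the first $d_0$ columns of $O$, so that $A\Omega=Z(G^TG)^{1/2}$. The purpose of $G'$ and $O$ is to conceal from the training algorithm which directions came from the sample.

The test obtains $W$ from $A$ by Proposition~\ref{pro:plant} and runs the training algorithm to get $(\X,s_0)$. Let $h_k$ be the vector of preactivations of layer $k$ at the input $s_0$. Let $S_k$ index its $d$ coordinates of largest absolute value. The test answers ``null'' exactly when all of the following hold:
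\begin{enumerate}
\item[(a)] $A$ is $\eta$-regular and \eqref{eq:train} holds;
\item[(b)] $\|[\hat A_k,\hat B_k]_{S_k}\|\le\eta$ for $1\le k\le L$;
\item[(c)] $\|\Delta_k\hat A_{k-1}\Omega\|\le(5+8K)\eta$ for $1\le k\le L$;
\item[(d)] the bounding algorithm returns at most $\Lambda_L-\varepsilon$ on $(\X,s_0)$.
\end{enumerate}
The test runs in polynomial time.

\subsection{Step 2: The null case}

Here $Z$ is a uniform frame, so $Z(G^TG)^{1/2}$ is standard Gaussian. Hence $A$ is standard Gaussian and independent of $O$. By Proposition~\ref{pro:plant}(i), $W$ has the law of the Gaussian weights. Conditions (a) and (d) therefore hold w.h.p., and so does (b), by \eqref{eq:spread}.

For (c), the matrix $H=\Delta_k\hat A_{k-1}$ is independent of $\Omega$. Under (a) it satisfies $\|H\|_F\le2\delta\sqrt N$ and $\|H\|\le2K$. Represent $\Omega$ as $\pol(G'')$, with $G''$ standard Gaussian of size $d\times d_0$. W.h.p.\ the smallest singular value of $G''$ is at least $\sqrt d/2$. By Theorem~\ref{thm:G}(i) and (iii), w.h.p.
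\begin{equation}
\|H\Omega\|\le\frac{2\|HG''\|}{\sqrt d}\le\frac{2}{\sqrt d}\Bigl(\|H\|_F+2\sqrt{d_0}\,\|H\|\Bigr)\le(4+8K+o(1))\eta .
\end{equation}
So the test answers ``null'' w.h.p.

\subsection{Step 3: The spiked case}

All estimates in this step hold w.h.p. We have $|\xi|\to1$ and $|Y\xi|^2/m\to1+\beta$. The restriction of $Y$ to $\xi^\perp$ is a standard Gaussian $m\times(M-1)$ matrix, so the $m$-th singular value of $Y$ is at least $(\sqrt\gamma-1-o(1))\sqrt m$. Since $ZZ^T$ projects onto $\ker Y$, the choice of $\beta$ gives
\begin{equation}
|\xi-ZZ^T\xi|\le\frac{\sqrt{1+\beta}}{\sqrt\gamma-1}+o(1)=\eta+o(1).
\end{equation}

Put $w=\sqrt M\,\Omega(G^TG)^{-1/2}Z^T\xi$. This vector lies in the range of $\Omega$ and satisfies $|w|\le2$ and $Aw=\sqrt M\,ZZ^T\xi$. Each coordinate of $\sqrt M\xi-\chi/\sqrt\rho$ has square at most $2\rho$. Hence
\begin{equation}\label{eq:Aw}
|Aw-\chi/\sqrt\rho\,|\le C\eta\sqrt N .
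\end{equation}

Let $\chi_k$ and $\chi_k'$ be the blocks of $\chi$ corresponding to $A_k$ and $B_k$. Define
\begin{equation}
u_k=\frac{\chi_k}{|\chi_k|},\qquad(v_k)_i=\frac{\chi'_{k,i}(1-\chi_{k,i})}{\sqrt{\rho n_k}} .
\end{equation}
These vectors are nonnegative and have disjoint supports, and $|u_k|=1$. By the law of large numbers, $|\chi_k|^2/(\rho n_k)\to1$ and $(\chi_k,\chi'_k)/(\rho n_k)\to\rho$. The union $I_k$ of the two supports has at most $3\rho n_k$ elements. So \eqref{eq:Aw} gives
\begin{equation}\label{eq:uv}
|\hat A_kw-u_k|+|\hat B_kw-v_k|\le C\eta,\qquad0\le k\le L .
\end{equation}

\subsection{Step 4: Propagation of the hidden perturbation}

We work on the events of Step 3 and of Proposition~\ref{pro:plant}(ii). It suffices to show that (d) fails whenever (a)--(c) hold.

By \eqref{eq:plant}, \eqref{eq:uv} and (c), and because $w$ lies in the range of $\Omega$,
\begin{equation}\label{eq:step}
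|(W_k+\Delta_k)u_{k-1}-\theta_ku_k+\tau_kv_k|\le C\eta .
\end{equation}
By (a), $|h_k|\le C\sqrt N$. So the coordinates of $h_k$ outside $S_k$ are at most $C/\sqrt\alpha$ in absolute value. Using (b), \eqref{eq:uv} and $\rho=\eta^2\alpha$, we get
\begin{equation}\label{eq:small}
|(u_k)_{S_k}|+|(v_k)_{S_k}|\le C\eta,\qquad|(h_k)_{I_k\setminus S_k}|\le\frac C{\sqrt\alpha}\sqrt{3\rho n_k}\le C\eta\sqrt N .
\end{equation}

Let $R=r\sqrt N$, and let $x_k$ be the difference between the outputs of layer $k$ at the inputs $s_0+Ru_0$ and $s_0$. Then $x_0=Ru_0$ and
\begin{equation}
x_k=\bigl(h_k+(W_k+\Delta_k)x_{k-1}\bigr)_+-(h_k)_+ .
\end{equation}
The vector $y_k=R\Theta_{k-1}(\theta_ku_k-\tau_kv_k)$ is supported on $I_k$, and $(y_k)_+=R\Theta_ku_k$. For real numbers $h,y$ one has $|(h+y)_+-h_+-y_+|\le\min\{|h|,|y|\}$. We use the bound $|y|$ on $S_k$ and the bound $|h|$ on $I_k\setminus S_k$. With \eqref{eq:step} and \eqref{eq:small}, this yields
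\begin{align}
|x_k-R\Theta_ku_k|&\le|(W_k+\Delta_k)x_{k-1}-y_k|+|(y_k)_{S_k}|+|(h_k)_{I_k\setminus S_k}|\notag\\
&\le C\,|x_{k-1}-R\Theta_{k-1}u_{k-1}|+C\eta R .\label{eq:ind}
\end{align}
By induction, $\Lip_r(\X,s_0)\ge|x_L|/R\ge\Lambda_L-C\eta$.

Choose $\eta$ so that $C\eta<\varepsilon$. The bounding algorithm is valid on every network, so (d) fails. The test thus answers ``spiked'' w.h.p. Together with Step 2, this contradicts Hypothesis W. \hfill$\square$

\begin{remark}
The reduction adds only polynomial time, and $M=O(N)$. The full conjecture in \cite{BKW2} excludes running time $\exp(O(M^{1-c}))$ for every $c>0$. Under it, Theorem~\ref{thm:hard} holds for running time $\exp(O(N^{1-c}))$.
\end{remark}

\section{Appendix}

\subsection*{A: Proof of Corollary~\ref{cor:gap}}

Taking all free angles equal to $\pi/4$ gives $\Lambda_L\ge\frac12(1+1/\sqrt2)^2(\sqrt2\sigma)^L$. Conversely, $\sin\psi+\cos\psi\le\sqrt2$ implies $\sum_k\theta_k\le\sqrt2\sigma(L+\sqrt2-1)$. By AM--GM, $\Lambda_L\le e^{\sqrt2-1}(\sqrt2\sigma)^L$. This proves \eqref{eq:Lameq}.

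Let $\X^\circ$ be the network with the same weights and no biases. For a unit vector $u$, we have $(\X(tu)-\X(0))/t\to\X^\circ(u)$ as $t\to\infty$, so $\Lip(\X)\ge|\X^\circ(u)|$. For fixed $u$, the law of large numbers, applied layer by layer, gives $|\X^\circ(u)|^2\to(\sigma^2/2)^L$. This is the lower bound in \eqref{eq:true}.

For the upper bound a rough estimate is enough. We combine the sign symmetry used in \cite{HN} with Wendel's counting argument \cite{Wen}. For a pattern $p\in\{0,1\}^{LN}$, let $D_k=\diag(p_k)$ and $J_p=D_LW_L\cdots D_1W_1$. Define the affine maps
\begin{equation}
\ell_1(s)=W_1s+b_1,\qquad\ell_k(s)=W_kD_{k-1}\ell_{k-1}(s)+b_k .
\end{equation}
Let $\mathcal A_p$ be the event that some $s$ satisfies $(2p_{k,i}-1)\ell_{k,i}(s)>0$ for all $k,i$.

The inputs with activation pattern $p$ form a convex set, and $\Lip(\X)$ is the maximum of $\|J_p\|$ over the sets with nonempty interior. If $J_p\ne0$, then almost surely no $\ell_{k,i}$ is constant, so nonempty interior implies $\mathcal A_p$.

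Let $\Sigma_1,\ldots,\Sigma_L$ be diagonal sign matrices and $\Sigma_0=I$. The substitution $(W_k,b_k)\mapsto(\Sigma_kW_k\Sigma_{k-1},\Sigma_kb_k)$ preserves the law of the network and the value of $\|J_p\|$. It replaces $\ell_k$ by $\Sigma_k\ell_k$. Now $LN$ affine functions on $\R^N$ realize at most $\sum_{j\le N}\binom{LN}{j}\le(eL)^N$ strict sign vectors. Averaging over the signs gives
\begin{equation}
\PP\{\mathcal A_p,\ \|J_p\|>t\}\le2^{-LN}(eL)^N\,\PP\{\|J_p\|>t\}.
\end{equation}
Sum over $p$ and use a $1/2$-net of the sphere with at most $5^N$ points. For a fixed unit vector $u$ and a uniformly random $p$ independent of the weights, we obtain
\begin{equation}\label{eq:union}
\PP\{\Lip(\X)>t\}\le(5eL)^N\,\PP\{|J_pu|>t/2\}.
\end{equation}

With independent standard Gaussian variables $g_{k,i}$, the variable $(2/\sigma^2)^L|J_pu|^2$ has the law of
\begin{equation}
\prod_{k=1}^L\Bigl(\frac2N\sum_{i=1}^Np_{k,i}g_{k,i}^2\Bigr)\le\exp\Bigl(\frac1N\sum_{k,i}(2p_{k,i}g_{k,i}^2-1)\Bigr).
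\end{equation}
The summands are independent, centered and subexponential. By Bernstein's inequality, the exponent exceeds $y$ with probability at most $\exp(-cN\min\{y^2/L,y\})$, where $c>0$ is absolute. Take $y$ to be a large absolute multiple of $\sqrt{L\log L}$, and $t=2e^{y/2}(\sigma/\sqrt2)^L$. Then \eqref{eq:union} tends to zero, which proves \eqref{eq:true}. The remaining assertions follow from Theorems~\ref{thm:relax} and~\ref{thm:hard}. \hfill$\square$

\subsection*{B: Proof of Corollary~\ref{cor:scalar}}

The number $|a|\SDP(W)$ is a certificate for $\Lip(f)$, and it tends to $\Lambda_L$.

For the lower bound we modify the test of Section~\ref{sec:hard}, with $\Delta_k=0$ and Gaussian biases. Draw $a$ independently of everything else. Before applying Proposition~\ref{pro:plant}, replace each row $i$ of $A_L$ with $a_i>0$ by a fresh standard Gaussian row. Answer ``null'' exactly when the modified $A$ is $\eta$-regular and the certificate for $f$ is at most $\Lambda_L/(2\pi)-\varepsilon$.

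In the null case the modified $A$ is standard Gaussian and independent of $a$. So $f$ has the required law, and the test is correct w.h.p.

In the spiked case, suppose that the modified $A$ is $\eta$-regular. The estimate \eqref{eq:uv} still holds outside the replaced rows. For $k=0$ it gives $\bigl||w|-1\bigr|\le C\eta$. Apply \eqref{eq:ind} to the first $L-1$ layers of $\X^\circ$, with $h_k=0$ and $R=1$. In the last layer use \eqref{eq:plant} and $\tau_L=0$. This gives
\begin{equation}
\bigl|\X^\circ(u_0)-\Lambda_L(\hat A_Lw)_+\bigr|\le C\eta .
\end{equation}

Given $a$ and $w$, the replaced coordinates of $A_Lw$ are independent with law $N(0,|w|^2)$. Their contribution to $(a,(\hat A_Lw)_+)$ is therefore $|w|(\E g_+)^2+o(1)=|w|/(2\pi)+o(1)$, where $g\sim N(0,1)$. On the other coordinates, $\hat A_Lw$ is within $C\eta$ of $u_L$. They contribute at most $|a_{I_L}|+C\eta$ in absolute value, and $|a_{I_L}|\le C\sqrt\rho$ w.h.p.\ because $a$ is independent of $\xi$.

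Letting the input go to infinity along $u_0$, as in Appendix A, we conclude that w.h.p.
\begin{equation}
\Lip(f)\ge(a,\X^\circ(u_0))\ge\frac{\Lambda_L}{2\pi}-C\eta .
\end{equation}
For small $\eta$ the test answers ``spiked'' w.h.p., which contradicts Hypothesis W. \hfill$\square$

\end{document}
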